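\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\xd}{x^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Does One-Shot Inversion Need Inner Loops?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot methods for inverse problems update the unknown after a fixed number of warm-started sweeps of a forward solver and its adjoint. They are known to converge on finite-dimensional injective linear problems. We determine whether they regularize nonlinear ill-posed problems under the tangential cone condition, and find that the answer depends on the order of the sweeps. If the adjoint sweeps follow the forward sweeps, every loop length, including one, gives a strongly convergent regularization method with a computable stopping rule. For a linear solver with contraction factor $q$, the admissible one-sweep stepsize improves from order $(1-q)^4$ to the sharp order $(1-q)^3$. If the sweeps are interleaved, as in the multi-step one-shot method, only loop length one is safe. For every longer loop there is a problem on which the iterates tend to infinity for all small stepsizes, with exact data and from starting points arbitrarily close to the solution. We also show that no fixed loop length preserves H\"older rates, and that a vanishing anchor term restores the order-optimal rates without loops.
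\end{abstract}

\section{Introduction}
Many parameter identification problems are too large for their state equation to be solved directly. One then has only an iterative solver $y\mapsto G(x,y)$, and the inverse problem takes the form
\begin{align}\label{eq:problem}
\text{find } x \text{ such that } F(x):=Cy^*(x)=d,\qquad\text{where}\quad y^*(x)=G(x,y^*(x)).
\end{align}
Here $x$ is the parameter, $y$ is the state and $C$ is a linear observation. The available data $d^\delta$ satisfy $\|d^\delta-d\|\le\delta$. We consider solvers that contract by a factor $q<1$, and write $\kappa=1/(1-q)$. The map $F$ may be nonlinear, and need not have a continuous inverse.

The Landweber iteration $x_{k+1}=x_k-\beta F'(x_k)^*(F(x_k)-d^\delta)$ regularizes \eqref{eq:problem} under the tangential cone condition \cite{HNS}, but each step requires an exact state and an exact adjoint state. \emph{One-shot} methods \cite{Taasan,Griewank,BHV22,BHV24} replace the two solves by $N$ forward and $Q$ adjoint sweeps, started from the previous values. The sweeps can be run one group after the other (Seq-OS) or interleaved (Int-OS). We call the case $N=Q=1$ No-loop.

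Bonazzoli, Haddar and Vu \cite{BHV22,BHV24} proved that Int-OS converges for every $N$ and small $\beta$ when the problem is linear, finite-dimensional and injective, a setting that they describe as preliminary. Their spectral argument also gives local convergence for discretized nonlinear problems. However, it needs the spectrum of the iteration to stay away from $1$, and ill-posedness destroys this property. For nonlinear ill-posed problems, the regularization theorem of Nguyen \cite{Ng23,Ng24} allows inexact states, but computes each of them to accuracy $\delta$ and solves the adjoint equation exactly. To our knowledge, it has remained open whether a \emph{fixed} number of sweeps is enough. Appendix~\ref{app:related} discusses further work.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Guarantees for inversion with inexact solves. Stepsizes refer to No-loop with an affine solver.}
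\label{tab}
\vspace{0.2cm}
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Method} & \textbf{Problem class} & \textbf{Inner work} & \textbf{Result}\\\hline
Int-OS \cite{BHV22,BHV24} & linear, finite-dim., injective & any $N$ & converges, $\beta\sim\kappa^{-4}$\\\hline
Bi-level \cite{Ng23,Ng24} & nonlinear, ill-posed & state error $\le\delta$ & regularizes\\\hline
Seq-OS (Theorem~\ref{th:main}) & nonlinear, ill-posed & any $N,Q$ & regularizes, $\beta\sim\kappa^{-3}$\\\hline
Anchored (Theorem~\ref{th:rate}) & nonlinear, ill-posed & any $N,Q$ & order-optimal rates\\\hline
Int-OS (Theorem~\ref{th:main}) & nonlinear, ill-posed & $N=1$ & regularizes, $\beta\sim\kappa^{-3}$\\\hline
Int-OS (Theorem~\ref{th:div}) & nonlinear, ill-posed & any $N\ge2$ & can diverge\\\hline
\end{tabular}
\end{table}

Our starting point comes from bilevel optimization. Ji, Liu, Liang and Ying \cite{JLLY} analyzed implicit differentiation for arbitrary loop lengths. They warm-start both the inner variable and the adjoint variable, and show that a weighted sum of the two errors decreases up to a multiple of the squared outer step. We carry this idea over to \eqref{eq:problem}, with the results in Table~\ref{tab}.

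\begin{itemize}
\item We prove that Seq-OS is a strongly convergent regularization method for all $N,Q\ge1$. The cone condition is imposed only on the reduced map $F$. With an anchor term, the method attains the order-optimal error within the same order of iterations as Landweber's method.
\item We prove that Int-OS has such a convergence guarantee if and only if $N=1$. For $N\ge2$ it can diverge even when $F$ is linear and injective and $N$ sweeps solve the state equation exactly.
\end{itemize}

Two further ideas are needed. The joint estimate of \cite{JLLY} makes the gradient errors square-summable. This suffices for stationarity, but regularization requires control of the distance to a solution, where these errors enter to the first power. We show that for Seq-OS the harmful first-order part telescopes, and we remove it by a change of variable. For Int-OS a first-order term survives, and it accumulates like a signed area swept by the iterates. In dimension $n$, a Landweber trajectory of size $\epsilon$ can sweep an area of order $\epsilon^2\log n$, and this produces the counterexample.

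\section{Algorithms}
\subsection{Sequential One-Shot Method}
Algorithm~\ref{alg:seq} runs $N$ forward sweeps, freezes one of the resulting states, and runs $Q$ adjoint sweeps at that state. Unless stated otherwise, the anchor weights $\alpha_k$ are zero.

The indices $\nu$ and $\iota$ let one analysis cover the usual variants. The choice $(\nu,\iota)=(N,0)$ is the ordering of \cite{JLLY}. For $N=Q=1$, the choices $(0,0)$ and $(0,1)$ give the one-step and the shifted one-step methods of \cite{BHV22}. The latter updates all three variables simultaneously.

\begin{algorithm}[h]
\caption{Seq-OS}\label{alg:seq}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta>0$, $(\alpha_k)$, $N,Q\ge1$, $\nu\in\{0,\dots,N\}$, $\iota\in\{0,1\}$, $x_0$, $y_0$. Put $y_{-1}^N=y_0$, $v_{-1}=0$.
\FOR{$k=0,1,2,\dots$}
\STATE $y_k^0=y_{k-1}^N$, and $y_k^t=G(x_k,y_k^{t-1})$ for $t=1,\dots,N$
\STATE $\hat y_k=y_k^\nu$, \ $A_k=\partial_yG(x_k,\hat y_k)$, \ $B_k=\partial_xG(x_k,\hat y_k)$, \ $e_k=C\hat y_k-d^\delta$
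\STATE Obtain $v_k$ from $v_{k-1}$ by $Q$ applications of $v\mapsto A_k^*v+C^*e_k$
\STATE $x_{k+1}=x_k-\beta B_k^*v_{k-\iota}+\alpha_k(x_0-x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The true residual is unavailable, so we stop using a computable upper bound for it. Let $p_N=1-q^N$, $p_Q=1-q^Q$, $p=\min\{p_N,p_Q\}$ and
\begin{align}\label{eq:R}
R_k=\|e_k\|+\kappa\|y_k^1-y_k^0\|+\frac{\beta\kappa}{p_Q}\|v_{k-1}\|.
\end{align}

\subsection{Interleaved One-Shot Method}
In Algorithm~\ref{alg:int}, each adjoint sweep uses the current forward iterate. For affine $G$ this is the multi-step method (9) of \cite{BHV22}. For $N=1$ it coincides with Algorithm~\ref{alg:seq} with $Q=1$ and $\nu=\iota=0$.

\begin{algorithm}[h]
\caption{Int-OS}\label{alg:int}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta>0$, $N\ge1$, $x_0$, $y_0$. Put $y_{-1}^N=y_0$, $v_{-1}^N=0$.
\FOR{$k=0,1,2,\dots$}
\STATE $y_k^0=y_{k-1}^N$, \ $v_k^0=v_{k-1}^N$
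\FOR{$t=1,\dots,N$}
\STATE $y_k^t=G(x_k,y_k^{t-1})$, \ $v_k^t=\partial_yG(x_k,y_k^{t-1})^*v_k^{t-1}+C^*(Cy_k^{t-1}-d^\delta)$
\ENDFOR
\STATE $x_{k+1}=x_k-\beta\,\partial_xG(x_k,y_k^{N-1})^*v_k^N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Definitions and Assumptions}\label{sec:def}
Parameters and data lie in real Hilbert spaces $X$ and $Z$. States lie in a real Banach space $Y$, and adjoint states in $Y^*$. Let $\B$ be the closed ball of radius $r$ about $x_0$, and let $\U\subset Y$ be a closed convex set containing $y_0$.

\begin{assum}\label{as:1}
$G$ is $C^1$ near $\B\times\U$ and maps $\B\times\U$ into $\U$. On this set $\|\partial_yG\|\le q$ for some $q\in(0,1)$, and $\|\partial_xG\|\le1$. Also $\|C\|\le1$.
\end{assum}

The last two bounds are a normalization. If $\|\partial_xG\|\le b$ and $\|C\|\le c$, divide the norm of $Y$ by $b$, divide $C,d,d^\delta,\delta$ by $bc$, and multiply $\beta$ by $(bc)^2$. This leaves the iterates $x_k$ unchanged. Under Assumption~\ref{as:1}, $y^*$ and $F$ are $\kappa$-Lipschitz on $\B$, and $F'(x)=C(I-\partial_yG)^{-1}\partial_xG$, evaluated at $(x,y^*(x))$.

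\begin{assum}\label{as:2}
$\partial_xG$ and $\partial_yG$ are $\rho$-Lipschitz on $\B\times\U$ for the norm $\|x\|+\|y\|$.
\end{assum}

The next assumption is the usual hypothesis for the Landweber iteration with exact solves.

\begin{assum}[Tangential cone condition]\label{as:3}
There is $\xd\in\B$ with $F(\xd)=d$, and there is $\eta\in[0,1)$ such that
$\|F(x')-F(x)-F'(x)(x'-x)\|\le\eta\|F(x')-F(x)\|$ for all $x,x'\in\B$.
\end{assum}

\begin{definition}
An iteration with a stopping rule is a regularization method if it stops for each $\delta>0$, and there is a solution $x_\infty$ of \eqref{eq:problem} to which its outputs converge in norm whenever $\delta\to0$ and $\|d^\delta-d\|\le\delta$. Its complexity $\mathrm{Sw}(\delta)$ is the total number of forward and adjoint sweeps.
\end{definition}

We fix $\tau>\frac{1+\eta}{1-\eta}$ and put
\[
\gamma=1-\eta-\frac{1+\eta}{\tau}>0,\qquad L=1+\rho\kappa^2r,\qquad
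\Delta=\|x_0-\xd\|^2+400L\,\frac{p_N}{p}\,\|G(x_0,y_0)-y_0\|^2 .
\]

\section{Convergence Analysis of Seq-OS}
\subsection{Regularization and Computational Complexity}
Our first theorem covers all loop lengths and all variants of Algorithm~\ref{alg:seq}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $N,Q,\nu,\iota$ be arbitrary, and suppose that
\begin{align}\label{eq:step}
\Delta\le\frac{r^2}{16},\qquad 0<\beta\le\frac{\gamma\,p}{1300L\kappa^2}.
\end{align}
\begin{enumerate}
\item[(a)] For $\delta>0$, the first index $k_*$ with $R_{k_*}\le\tau\delta$ satisfies $k_*\le\Delta/(\beta\gamma\tau^2\delta^2)$, and $x_0,\dots,x_{k_*}\in\B$.
\item[(b)] For exact data, $x_k$ converges in norm to a solution $x_\infty\in\B$.
\item[(c)] Seq-OS stopped at $k_*$ is a regularization method: $x_{k_*}\to x_\infty$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:cost}
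Let $N=Q$ and take the largest stepsize in \eqref{eq:step}. Then
\[
\mathrm{Sw}(\delta)\le 2N+\frac{2600\,L\kappa^2(\kappa+N)\Delta}{(\gamma\tau\delta)^2}.
\]
\end{corollary}

If $G$ is affine, then $\rho=\eta=0$ and $r$ is arbitrary, so the convergence is global. No-loop then admits $\beta=\Theta(\kappa^{-3})$, whereas Theorems 3.14 and 3.16 of \cite{BHV22} give order $\kappa^{-4}$. The scalar case, studied in detail in \cite[Appendix C]{BHV22}, shows that our order cannot be improved. We record the calculation for the sequential ordering.

\begin{proposition}\label{pr:step}
Let $G(x,y)=qy+x$ on $\R^2$, $C=1$, $d^\delta=0$, $N=Q=\nu$ and $\iota=0$. If $x_k\to0$ for all small $(x_0,y_0)$, then $\beta<12p/\kappa^2$.
\end{proposition}

\subsection{Convergence Rates}
For linear $F$, the source condition $\xd-x_0\in\operatorname{ran}(F^*F)^\mu$ gives Landweber's method the optimal error $\cO(\delta^{2\mu/(2\mu+1)})$ after $\cO(\delta^{-2/(2\mu+1)})$ steps \cite[Chapter 6]{EHN}. A nonlinear solver can destroy this rate for every fixed loop length.

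\begin{theorem}[Lower bound]\label{th:norate}
For each $q\in[\frac12,1)$ there is a problem satisfying Assumptions~\ref{as:1}--\ref{as:3} and $\Delta\le r^2/16$ in which $F$ is linear, compact and injective, $\xd-x_0$ is an eigenvector of $F^*F$, $y_0=y^*(x_0)$, and the following holds. For each $\delta\in(0,\frac12]$ there are data $d^\delta$ with $\|d^\delta-d\|\le\delta$ such that, for all $N,Q$ and $0<\beta\le p/16$, Seq-OS with $(\nu,\iota)=(N,0)$ satisfies
\[
\inf_{k\ge0}\|x_k-\xd\|\ge\frac{\beta^2p\,q^{2N}}{768\,\kappa\,\lceil\log_2(1/\delta)\rceil}.
\]
\end{theorem}

The cause is a rough error that enters in the first steps and decays very slowly. The anchor term of Scherzer's modified Landweber iteration \cite{Scherzer} makes the method forget this error. We take
\begin{align}\label{eq:anchor}
\alpha_k=\frac3{k+k_0},\qquad k_0=\frac{600}{\beta\kappa^2},\qquad
\bar R_0=0,\qquad \bar R_{k+1}^2=(1-\alpha_k)\bar R_k^2+\alpha_kR_k^2,
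\end{align}
and measure smoothness by a variational source condition in the spirit of \cite{HKPS}.

\begin{theorem}\label{th:rate}
Let the hypotheses of Theorem~\ref{th:main} hold, and use \eqref{eq:anchor}. Suppose that, for a concave nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,
\begin{align}\label{eq:vsc}
2\ip{x_0-\xd}{x-\xd}\le\|x-\xd\|^2+\varphi(\|F(x)-d\|)\qquad(x\in\B).
\end{align}
Let $\delta>0$ satisfy $\Psi:=\varphi(\delta)+r\delta/\kappa\le\gamma r^2/(2000\tau^2)$. Stop at the first index $k_*$ with $\bar R_{k_*}\le\tau\delta$ and $k_*+k_0\ge6r/(\beta\kappa\delta)$. Then
\[
\|x_{k_*}-\xd\|^2\le\frac{1024\,\tau^2}{\gamma}\Psi,\qquad k_*\le\frac{101\,\Psi}{\beta\gamma\delta^2}.
\]
\end{theorem}

Neither the iteration nor the stopping rule uses $\varphi$.

\begin{corollary}\label{co:holder}
Let the hypotheses of Theorem~\ref{th:main} hold, and let $\xd-x_0=(F'(\xd)^*F'(\xd))^\mu w$ with $0<\mu\le\frac12$. For any fixed $N,Q$, the anchored method satisfies
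$\|x_{k_*}-\xd\|=\cO(\delta^{2\mu/(2\mu+1)})$ and $\mathrm{Sw}(\delta)=\cO(\delta^{-2/(2\mu+1)})$ as $\delta\to0$.
\end{corollary}

\subsection{Comparison among Implementations}
\noindent\textbf{Effect of loops on cost.} For $N=Q\le\kappa$, the admissible stepsize grows in proportion to $N$, and so does the work per step. Beyond $N=\kappa$, only the work grows. The complexity bound is therefore of the best order already for No-loop.

\medskip
\noindent\textbf{Effect of loops on accuracy.} At a fixed stepsize and without the anchor, Theorem~\ref{th:norate} shows that any H\"older rate can require $N=\Omega(\kappa\log(1/\delta))$, whatever the stopping rule. With the anchor, $N=Q=1$ suffices.

\section{Convergence Analysis of Int-OS}
Theorem~\ref{th:main} covers Int-OS with $N=1$. The linear theory of \cite{BHV22,BHV24} suggests that longer loops should be equally safe, but this is false.

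\begin{theorem}[Divergence]\label{th:div}
For each $N\ge2$ there are $\beta_0>0$ and a problem \eqref{eq:problem} with the following properties. The solver $G$ is a polynomial of degree two, and $F$ is linear, compact and injective. Assumptions~\ref{as:1}--\ref{as:3} hold with $q=\frac12$, $\eta=0$ and $r=1$ whenever $\|x_0-\xd\|\le1$ and $y_0=y^*(x_0)$. Every neighborhood of $\xd$ contains a point $x_0$ such that Int-OS, with exact data and $y_0=y^*(x_0)$, satisfies
\[
\lim_{k\to\infty}\|x_k\|=\infty\quad\text{and}\quad\inf_{k\ge0}\|x_k-\xd\|>0\qquad\text{for every }\beta\in(0,\beta_0].
\]
\end{theorem}

Exact data are admissible at every noise level. Hence no stopping rule turns these iterations into a regularization method. On the same problem, Seq-OS regularizes for all $N$ and $Q$.

\medskip
\noindent\textbf{Discussion on finite dimensions.} The example is a direct sum of finite-dimensional injective problems with uniform constants. In a block of dimension $n+1$, an initial error of order $(\log n)^{-1/2}$ is amplified to order $\beta$. This is consistent with local convergence for each fixed discretization, but shows that the stability of Int-OS need not be uniform in the dimension.

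\section{Conclusion}
One-shot inversion needs no inner loops to regularize nonlinear ill-posed problems. With an anchor, it needs none to attain optimal rates either. If loops are used, the state should be frozen during the adjoint sweeps. Our positive results assume the tangential cone condition and known bounds on the solver, and their numerical constants are not optimized. The two counterexamples are constructed operators, and we do not know whether they occur for a standard PDE solver.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Expanded Related Work}\label{app:related}
\textbf{One-shot and all-at-once methods.} In design optimization, Hamdi and Griewank \cite{HG} obtain descent of a doubly augmented Lagrangian, and sequential multi-step orderings appear in \cite{BLG}. Jensen and Valkonen \cite{JV} interweave a PDE solver with a primal--dual method. These works treat a fixed optimization problem rather than the limit $\delta\to0$. All-at-once regularization \cite{Kal} treats the state equation as part of the operator equation, which leads to different iterations.

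\medskip\noindent
\textbf{Warm starts in bilevel optimization.} Besides \cite{JLLY}, warm-started inner and adjoint variables are analyzed in \cite{AM,SV}, and the single-loop bounds of \cite{JLLY} are sharpened in \cite{Zhou}. Our Lemma~\ref{le:track} adapts the joint error estimate of \cite{JLLY}.

\medskip\noindent
\textbf{Origins of the other tools.} The Cauchy and stability arguments that finish the proof of Theorem~\ref{th:main} follow \cite{HNS}. The corrected iterate in Lemma~\ref{le:z} is an operator-valued relative of the auxiliary sequence used for momentum methods, as in \cite{GFJ}. The logarithm behind Theorem~\ref{th:div} comes from the classical unboundedness of triangular truncation \cite{KP}.

\section{Proof Sketch of Theorem~\ref{th:main}}
\textbf{Step 1: joint control of the inner variables.} A weighted sum $W_k$ of the squared state defect and the squared adjoint variable decreases up to a multiple of $R_k^2$.

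\smallskip\noindent
\textbf{Step 2: removing the adjoint lag.} A corrected iterate $z_k$ performs a Landweber step with the computed residual, up to errors that are quadratic in the quantities of Step 1.

\smallskip\noindent
\textbf{Step 3: monotonicity.} For every solution $\bar x$, a combination of $\|z_k-\bar x\|^2$ and $W_k$ decreases until the stopping index. This replaces the monotonicity of the error in \cite{HNS}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The three lemmas below allow either $\alpha_k=0$ or \eqref{eq:anchor}. In both cases $\alpha_{k-1}\le2\alpha_k$. Put
\begin{gather*}
h=\frac{\beta\kappa^2}{p},\qquad \varepsilon=100Lh,\qquad \lambda=\frac{1+\eta}\tau,\qquad f_k=\frac{2\alpha_kr}{\beta\kappa},\\
s_k=\kappa\|y_k^1-y_k^0\|,\qquad \sigma_k=\frac{p_Ns_k}{\beta\kappa^2},\qquad u_k=\frac{\|v_k\|}\kappa,\qquad \ell_k=\frac{\beta\|v_{k-1}\|}{p_Q},
\end{gather*}
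with $u_{-2}=u_{-1}=0$ and $\sigma_{-1}=\sigma_0$. Then $13\varepsilon\le\gamma$, $\gamma+\lambda=1-\eta$ and $R_k=\|e_k\|+s_k+\kappa\ell_k$. Define
\begin{gather*}
m_k^2=u_{k-1}^2+u_{k-2}^2+\sigma_{k-1}^2,\qquad \omega_k=\max\{m_k,R_k,f_k\},\\
W_0=\frac{2\sigma_0^2}{p_N},\qquad W_k=\frac{6u_{k-1}^2}{p_Q}+3u_{k-2}^2+\frac{\sigma_{k-1}^2}{p_N}\quad(k\ge1).
\end{gather*}
Note that $W_k\le6m_k^2/p$.

\begin{lemma}\label{le:track}
If $x_0,\dots,x_k\in\B$, then
\begin{enumerate}
\item[(i)] $\|\hat y_k-y^*(x_k)\|\le s_k\le2h\omega_k$ and $\kappa\ell_k\le h\omega_k$;
\item[(ii)] $\|x_k-x_{k-1}\|+\|\hat y_k-\hat y_{k-1}\|\le5\beta\kappa^2\omega_k$ for $k\ge1$;
\item[(iii)] $W_{k+1}\le W_k-m_k^2+6R_k^2+2f_k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By contraction, each $y_k^t$ is within $s_k$ of $y^*(x_k)$, and $\sum_{t=1}^N\|y_k^t-y_k^{t-1}\|\le p_Ns_k=\beta\kappa^2\sigma_k$. For $k\ge1$, the outer update and the warm start give
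\[
\|x_k-x_{k-1}\|\le\beta\kappa(u_{k-1-\iota}+f_k),\qquad s_k\le q^Ns_{k-1}+\kappa\|x_k-x_{k-1}\|.
\]
Combining these, and summing a geometric series in the adjoint sweeps, we obtain
\begin{align}\label{eq:rec}
\sigma_k\le(1-p_N)\sigma_{k-1}+p_N(u_{k-1-\iota}+f_k)\quad(k\ge1),\qquad u_k\le(1-p_Q)u_{k-1}+p_QR_k\quad(k\ge0).
\end{align}
Thus $\sigma_k\le2\omega_k$, which also holds for $k=0$. Since $s_k\le h\sigma_k$ and $\kappa\ell_k\le hu_{k-1}$, (i) follows. The left side of (ii) is at most $2\beta\kappa\omega_k+\beta\kappa^2(\sigma_{k-1}+\sigma_k)$, which proves (ii).

For $k\ge1$, convexity of the square in \eqref{eq:rec} gives
\[
\frac{u_k^2-u_{k-1}^2}{p_Q}\le R_k^2-u_{k-1}^2,\qquad
\frac{\sigma_k^2-\sigma_{k-1}^2}{p_N}\le2u_{k-1-\iota}^2+2f_k^2-\sigma_{k-1}^2 .
\]
Add six times the first inequality, the second inequality, and the term $3(u_{k-1}^2-u_{k-2}^2)$ to obtain (iii). For $k=0$ we have $W_1\le6R_0^2+\sigma_0^2/p_N\le6R_0^2+W_0-m_0^2$.
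\end{proof}

Next let $J_k=F'(x_k)$ and $\widehat J_k=C(I-A_k)^{-1}B_k$. Both have norm at most $\kappa$. Define
\[
M_k=\sum_{j\ge1-\iota}A_k^{jQ}B_k,\qquad M_{-1}=M_0,\qquad z_k=x_k-\beta M_{k-1}^*v_{k-1}.
\]
Since $\|M_k\|\le1/p_Q$, we have $\|z_k-x_k\|\le\ell_k$.

\begin{lemma}\label{le:z}
Let $x_0,\dots,x_k\in\B$, and put $c_k=(\widehat J_k-J_k)^*e_k$ and $c_k'=(M_k-M_{k-1})^*v_{k-1}$. Then
\begin{align}\label{eq:z}
z_{k+1}=z_k-\beta J_k^*e_k-\beta(c_k+c_k')+\alpha_k(x_0-x_k).
\end{align}
Moreover, $\|c_k\|\le4\rho\kappa^2h\omega_k^2$, $\|c_k'\|\le10\rho\kappa^2h\omega_k^2$ and $\beta\|c_k'\|\le2\ell_k$.
\end{lemma}
\begin{proof}
With $P=(A_k^*)^Q$, the adjoint sweeps give $v_k-Pv_{k-1}=(I-P)(I-A_k^*)^{-1}C^*e_k$. The left side equals $(I-P)v_{k-\iota}+P^{1-\iota}(v_k-v_{k-1})$. Applying $B_k^*(I-P)^{-1}$ yields
\[
B_k^*v_{k-\iota}=\widehat J_k^*e_k-M_k^*(v_k-v_{k-1}).
\]
Substitution into the outer update proves \eqref{eq:z}.

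The resolvent identity gives $\|\widehat J_k-J_k\|\le(\kappa^2+\kappa)\rho s_k$, so Lemma~\ref{le:track}(i) bounds $c_k$. We have $c_0'=0$. For $k\ge1$, since $Qq^{Q-1}\le\kappa p_Q$, a termwise estimate gives
\[
\|M_k-M_{k-1}\|\le\frac{Qq^{Q-1}}{p_Q^2}\|A_k-A_{k-1}\|+\frac{\|B_k-B_{k-1}\|}{p_Q}\le\frac{2\kappa\rho}{p_Q}\cdot5\beta\kappa^2\omega_k\le10\rho\kappa h\omega_k .
\]
Multiply by $\|v_{k-1}\|\le\kappa\omega_k$ to bound $c_k'$. The last claim follows from $\|M_k-M_{k-1}\|\le2/p_Q$.
\end{proof}

For a solution $\bar x\in\B$, define $E_k(\bar x)=\|z_k-\bar x\|^2+2\varepsilon\beta W_k$. This is defined as soon as $x_0,\dots,x_{k-1}\in\B$, and $E_0(\xd)=\Delta$. Since $\ell_k^2\le\beta hW_k/6$, we have $E_k(\bar x)\ge\|z_k-\bar x\|^2+1200\ell_k^2$. As $\|x_0-\xd\|\le r/4$, it follows that
\begin{align}\label{eq:ball}
\|x_k-\bar x\|^2\le2E_k(\bar x),\qquad\text{and}\qquad E_k(\xd)\le\frac{r^2}4\ \Longrightarrow\ x_k,z_k\in\B,\ \ \ell_k\le\frac r2 .
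\end{align}

\begin{lemma}\label{le:energy}
If $x_0,\dots,x_k,z_k\in\B$ and $\ell_k\le r/2$, then every solution $\bar x\in\B$ satisfies
\[
E_{k+1}(\bar x)\le E_k(\bar x)-\beta\gamma R_k^2-\beta\lambda(R_k^2-\tau^2\delta^2)-\varepsilon\beta m_k^2+\beta f_k^2+2\alpha_k\ip{x_0-z_k}{z_k-\bar x}.
\]
\end{lemma}
\begin{proof}
Let $t_k=s_k+\kappa\ell_k\le3h\omega_k$, so that $\|e_k\|=R_k-t_k$. We have $\|F(x_k)-d-e_k\|\le s_k+\delta$ and $\|J_k(z_k-x_k)\|\le\kappa\ell_k$. Assumption~\ref{as:3} therefore gives
$\|J_k(z_k-\bar x)-e_k\|\le t_k+\delta+\eta(R_k+\delta)$. Hence
\[
\ip{e_k}{J_k(z_k-\bar x)}\ge(1-\eta)R_k^2-(1+\eta)\delta R_k-3R_kt_k .
\]
Expand $\|z_{k+1}-\bar x\|^2$ by \eqref{eq:z}. Since $\|z_k-\bar x\|\le2r$, the error terms satisfy
\begin{align*}
6\beta R_kt_k&\le18\beta h\omega_k^2,\\
2\beta|\ip{c_k+c_k'}{z_k-\bar x}|&\le56\rho\kappa^2r\,\beta h\omega_k^2,\\
2\alpha_k|\ip{z_k-x_k}{z_k-\bar x}|&\le2\beta\kappa f_k\ell_k\le2\beta h\omega_k^2,\\
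\|z_{k+1}-z_k\|^2&\le3\big(\beta^2\kappa^2R_k^2+\beta^2\|c_k'\|^2+\alpha_k^2r^2\big)\le(4+30\rho\kappa^2r)\beta h\omega_k^2 .
\end{align*}
The last line uses $J_k^*e_k+c_k=\widehat J_k^*e_k$, $\beta\kappa^2\le h$ and $\beta\|c_k'\|\le r$. The four bounds sum to at most $\varepsilon\beta(m_k^2+R_k^2+f_k^2)$. Adding $2\varepsilon\beta$ times Lemma~\ref{le:track}(iii), we get
\begin{align*}
E_{k+1}(\bar x)-E_k(\bar x)\le{}&\beta\big[-2(1-\eta)R_k^2+2(1+\eta)\delta R_k+13\varepsilon R_k^2+5\varepsilon f_k^2-\varepsilon m_k^2\big]\\
&+2\alpha_k\ip{x_0-z_k}{z_k-\bar x}.
\end{align*}
It remains to use $2(1+\eta)\delta R_k\le\lambda(R_k^2+\tau^2\delta^2)$ and $13\varepsilon\le\gamma\le1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}
Here $\alpha_k=f_k=0$. By induction, \eqref{eq:ball} and Lemma~\ref{le:energy} show that, as long as $R_k\ge\tau\delta$, the next iterate lies in $\B$ and
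\begin{align}\label{eq:mono}
E_{k+1}(\bar x)\le E_k(\bar x)-\beta\gamma R_k^2-\varepsilon\beta m_k^2\qquad\text{for every solution }\bar x\in\B .
\end{align}
Summing with $\bar x=\xd$ proves (a).

For (b), let $\delta=0$. Then \eqref{eq:mono} holds for all $k$, so $\sum_k\omega_k^2<\infty$. Consequently $W_k\to0$, $\ell_k\to0$, $\|z_k-\xd\|$ converges, and $\sum_k\|c_k+c_k'\|<\infty$. Given $j<k$, choose $l\in[j,k]$ minimizing $R_l$. For $i\in[j,k]$, Assumption~\ref{as:3} gives
\[
\|J_i(z_l-\xd)\|\le\kappa\ell_l+\|J_i(x_l-x_i)\|+\|J_i(x_i-\xd)\|\le R_l+2(R_l+R_i)+2R_i\le7R_i .
\]
For $n\in\{j,k\}$, \eqref{eq:z} then implies
\[
|\ip{z_l-z_n}{z_l-\xd}|\le\beta\sum_{i\ge j}\big(7R_i^2+2r\|c_i+c_i'\|\big)\longrightarrow0\qquad(j\to\infty).
\]
Since $\|z_l-z_n\|^2=2\ip{z_l-z_n}{z_l-\xd}+\|z_n-\xd\|^2-\|z_l-\xd\|^2$, the sequence $(z_k)$ is Cauchy. Thus $z_k$ and $x_k$ have a common limit $x_\infty\in\B$. It is a solution because $\|F(x_k)-d\|\le R_k\to0$. Also $E_k(x_\infty)\to0$.

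For (c), take noise levels $\delta_n\to0$ with stopping indices $k_n$. By passing to subsequences, it suffices to treat the cases where $k_n$ is constant or tends to infinity. Any fixed number of steps depends continuously on the data.

If $k_n\equiv k$, then $R_k=0$ for exact data. By \eqref{eq:R}, $e_k=0$, $y_k^1=y_k^0$ and $v_{k-1}=0$. The exact iteration is therefore stationary from step $k$ on, so $x_k=x_\infty$ and the outputs converge to it.

If $k_n\to\infty$, fix $k$. By \eqref{eq:ball}, \eqref{eq:mono} and continuity, the upper limit of the squared distance from the outputs to $x_\infty$ is at most $2E_k(x_\infty)$, evaluated for exact data. Now let $k\to\infty$. \qed

\section{Proofs of Corollary~\ref{co:cost} and Proposition~\ref{pr:step}}
We have $q^N\le e^{-N/\kappa}\le\kappa/(\kappa+N)$, so $N/p\le\kappa+N$. The corollary follows from $\mathrm{Sw}(\delta)\le2N(k_*+1)$ and Theorem~\ref{th:main}(a).

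For the proposition, let $a=q^N$ and $c=(1-a)\kappa$. The iteration is
\[
y_k^N=ay_{k-1}^N+cx_k,\qquad v_k=av_{k-1}+cy_k^N,\qquad x_{k+1}=x_k-\beta v_k .
\]
If $x_k\to0$, then $y_k^N,v_k\to0$. The stable subspace thus contains the plane $v_{-1}=0$ and its image, which together span $\R^3$. So the roots $z_1,z_2,z_3$ of the characteristic polynomial
\[
P(z)=(z-1)(z-a)^2+\beta c^2z^2=z^3+b_2z^2+b_1z+b_0
\]
lie in the open unit disc. This forces $P(-1)<0$ and
\[
0<\prod_{i<j}(1-z_iz_j)=1-b_1+b_0b_2-b_0^2=(1-a)^2(1-a^2-a^2\beta\kappa^2).
\]
If $a\ge\frac13$, the last inequality gives $\beta\kappa^2<(1-a^2)/a^2\le12(1-a)$. If $a<\frac13$, then $P(-1)<0$ gives $\beta\kappa^2<2(1+a)^2/(1-a)^2\le8\le12(1-a)$. \qed

\section{Proof of Theorem~\ref{th:norate}}
The notation introduced here is local to this section. Let $X=Y=Z=\R\times\ell^2$ and $C=I$, and write $x=(\chi,\xi)$ and $y=(w,o)$. Put $T=\operatorname{diag}(2^{-j})_{j\ge1}$ and $\psi=(1/(2j))_{j\ge1}$, so that $\|\psi\|\le1$. Define
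\[
a(s)=q-\frac{q(1-q)}{1+e^{-s}}\in(q^2,q),\qquad
G(x,y)=\big(\chi+a(\ip\psi\xi)(w-\chi),\ T\xi\big).
\]
Then $F(x)=(\chi,T\xi)$. Take $\xd=0$, $x_0=y_0=(\frac14,0)$, $r=1$ and $\U=[-2,2]\times\ell^2$, so that $\Delta=\frac1{16}$. On $\B\times\U$ we have $|w-\chi|\le4$. Since $|a'|\le\frac1{16}$, we get $\|\partial_xG\|\le\max\{1-q^2,\frac12\}+\frac14\le1$. The other assumptions are immediate, because $a''$ is bounded and $F$ is linear.

Let $j=\lceil\log_2(1/\delta)\rceil$ and $d^\delta=(0,\delta\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Write $a_k,a_k'$ for $a,a'$ at $\ip\psi{\xi_k}$, and $w_k,V_k$ for the first components of $y_k^N,v_k$. The algorithm reads
\begin{align*}
w_k&=a_k^Nw_{k-1}+(1-a_k^N)\chi_k, &
V_k&=a_k^QV_{k-1}+(1-a_k^Q)\frac{w_k}{1-a_k},\\
\chi_{k+1}&=\chi_k-\beta(1-a_k)V_k, &
\xi_{k+1}&=\xi_k-\beta T(T\xi_k-\delta\mathbf e_j)+b_k\psi,
\end{align*}
where $b_k=\beta|a_k'|(w_k-\chi_k)V_k$.

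We claim that $0<\chi_k\le w_k\le2\chi_k$ and $0<V_k\le4\kappa\chi_k$. This holds for $k=0$. Suppose it holds for $k$. Since $1-a_k\le2/\kappa$ and $8\beta\le p/2$, we have $(1-p/2)\chi_k\le\chi_{k+1}\le\chi_k$. The lower bounds at $k+1$ follow. The weights $a_{k+1}^N$ and $a_{k+1}^Q$ are at most $1-p\le(1-p/2)^2$, so
\[
w_{k+1}\le2(1-p)\chi_k+p\chi_{k+1}\le2\chi_{k+1},\qquad
V_{k+1}\le4\kappa(1-p)\chi_k+2\kappa p\chi_{k+1}\le4\kappa\chi_{k+1}.
\]
This proves the claim. In particular, $b_k\ge0$ for all $k$.

Next, $\xi_1=\beta\delta T\mathbf e_j$ gives $|\ip\psi{\xi_1}|\le1$, and hence $|a_1'|\ge q(1-q)/6\ge1/(12\kappa)$. Also
\[
w_1-\chi_1=a_1^N\beta(1-a_0^Q)\chi_0\ge q^{2N}\beta p/4,\qquad V_1\ge\chi_1\ge1/8 .
\]
Thus $\xi_{2,j}\ge b_1/(2j)\ge b:=\beta^2pq^{2N}/(768\kappa j)$. Since $2^j\delta\ge1$, we have
$\xi_{k+1,j}\ge(1-\beta4^{-j})\xi_{k,j}+\beta4^{-j}$. As $b\le\frac18$, this gives $\xi_{k,j}\ge b$ for all $k\ge2$. For $k\le1$ we have $\chi_k\ge\frac18\ge b$. \qed

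\section{Proofs of Theorem~\ref{th:rate} and Corollary~\ref{co:holder}}
Use the notation of Appendix~\ref{app:main}, with $E_k=E_k(\xd)$. Put
\[
n_k=k+k_0,\qquad \bar n=\frac{\Psi}{\beta\gamma\delta^2},\qquad K=\lceil100\bar n\rceil .
\]
Then $f_k=6r/(\beta\kappa n_k)$, and the second stopping condition says $f_k\le\delta$. The bound on $\Psi$ implies $\delta\le\kappa r/2000$. Hence $\bar n\ge r/(\beta\kappa\delta)\ge k_0$, $K\le101\bar n$, and $f_K\le\delta<f_0=\kappa r/100$. Since $12\alpha_k\le p$, we also have
\begin{align}\label{eq:Wabs}
2\varepsilon\beta\alpha_kW_k\le\varepsilon\beta m_k^2 .
\end{align}

\noindent\textbf{Step 1: the iterates stay in $\B$.} Insert $2\ip{x_0-z_k}{z_k-\xd}\le\Delta-\|z_k-\xd\|^2$ and \eqref{eq:Wabs} into Lemma~\ref{le:energy}. This gives
\[
E_{k+1}\le(1-\alpha_k)E_k+\alpha_k\Delta+\beta\tau^2\delta^2+\beta f_k^2 .
\]
Here $\sum_k\beta f_k^2\le72r^2/(\beta\kappa^2k_0)\le r^2/8$ and $\beta\tau^2\delta^2K\le101\tau^2\Psi/\gamma\le r^2/16$. By induction and \eqref{eq:ball}, $E_k\le r^2/4$ and Lemma~\ref{le:energy} applies for all $k\le K$.

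\smallskip\noindent\textbf{Step 2: using the source condition.} We have $\|F(z_k)-d\|\le R_k+\delta$. Concavity gives $\varphi(R_k+\delta)\le\varphi(\delta)(1+R_k/\delta)$. So \eqref{eq:vsc} yields
\[
2\ip{x_0-z_k}{z_k-\xd}\le\varphi(\delta)(1+R_k/\delta)-\|z_k-\xd\|^2 .
\]
With Lemma~\ref{le:energy} and \eqref{eq:Wabs}, we obtain
\begin{align}\label{eq:star}
E_{k+1}\le(1-\alpha_k)E_k+\alpha_k\varphi(\delta)\Big(1+\frac{R_k}\delta\Big)-\beta\gamma R_k^2-\beta\lambda(R_k^2-\tau^2\delta^2)+\beta f_k^2 .
\end{align}
Let $a_k=(n_k-1)(n_k-2)$ and $w_k=n_ka_k$ for $k\ge-1$. Then $(1-\alpha_k)a_k\le a_{k-1}$ and $(1-\alpha_k)w_k=w_{k-1}$. Therefore
\begin{align}\label{eq:avg}
w_{k-1}\bar R_k^2=3\sum_{j=0}^{k-1}a_jR_j^2,\qquad 3\sum_{j=0}^{k-1}a_j\le w_{k-1}.
\end{align}

\noindent\textbf{Step 3: termination.} Apply $\alpha_k\varphi(\delta)R_k/\delta\le\frac12\beta\gamma R_k^2+\alpha_k^2\varphi(\delta)^2/(2\beta\gamma\delta^2)$ in \eqref{eq:star}. Since $\tau>1$, we obtain
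\[
E_{k+1}+\beta\Big(\lambda+\frac\gamma2\Big)(R_k^2-\tau^2\delta^2)\le(1-\alpha_k)E_k+\beta\gamma\delta^2\Big(\frac{3\bar n}{n_k}+\frac{36\bar n^2}{n_k^2}-\frac12\Big).
\]
Multiply by $a_k$ and sum over $0\le k<K$. Using $(k+1)^2\le a_k\le n_k^2$ and $n_k\le2K$, we find
\[
\beta\Big(\lambda+\frac\gamma2\Big)\sum_{k<K}a_k(R_k^2-\tau^2\delta^2)\le k_0^2\Delta+\beta\gamma\delta^2\Big(6\bar nK^2+36\bar n^2K-\frac{K^3}6\Big).
\]
The last bracket is at most $-K^3/10$. Since $r/\kappa\le\beta\gamma\delta\bar n$, we have
\[
k_0^2\Delta\le Kk_0r^2/16\le38\beta\gamma\delta^2\bar n^2K\le0.004\,\beta\gamma\delta^2K^3 .
\]
The sum is therefore negative, and \eqref{eq:avg} gives $\bar R_K\le\tau\delta$. Thus $1\le k_*\le K$.

\smallskip\noindent\textbf{Step 4: the error.} In \eqref{eq:star}, use $1+R_k/\delta\le2+R_k^2/\delta^2$ and discard the negative multiples of $R_k^2$. Multiply by $w_k$ and sum over $k<k_*$. Both $w_k$ and $w_kf_k^2$ increase with $k$, so \eqref{eq:avg} gives
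\[
E_{k_*}\le\frac{w_{-1}}{w_{k_*-1}}\Delta+(2+\tau^2)\varphi(\delta)+\beta k_*\big(\tau^2\delta^2+f_{k_*-1}^2\big).
\]
Because $1-\alpha_k\le n_k/n_{k+1}$, we have $w_{-1}/w_{k_*-1}\le k_0/n_{k_*}\le100\delta/(\kappa r)$. Also $f_{k_*-1}\le2\delta$. Hence $E_{k_*}\le7\tau^2\Psi+505\tau^2\Psi/\gamma$, and \eqref{eq:ball} proves the theorem.

\smallskip
For the corollary, let $e=x-\xd$ and $t=\|F(x)-d\|$. Assumption~\ref{as:3} gives $\|F'(\xd)e\|\le2t$. By the interpolation inequality and Young's inequality,
\[
2\ip{x_0-\xd}{e}\le2\|w\|(2t)^{2\mu}\|e\|^{1-2\mu}\le\|e\|^2+\big(2\|w\|(2t)^{2\mu}\big)^{2/(2\mu+1)} .
\]
So \eqref{eq:vsc} holds with $\varphi$ a multiple of $t^{4\mu/(2\mu+1)}$, which is concave for $\mu\le\frac12$. Theorem~\ref{th:rate} applies for small $\delta$, with $\Psi=\cO(\delta^{4\mu/(2\mu+1)})$. \qed

\section{Proof of Theorem~\ref{th:div}}
The notation introduced here is local to this section. We work without the normalization of Section~\ref{sec:def}, which only rescales $\beta$, and take $\beta_0=10^{-5}$.

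\medskip\noindent\textbf{Step 1: construction.} Let $H_n=\sum_{i=1}^n1/i$, and choose increasing integers $n_m$, $m\ge1$, with $H_{n_m}\ge4^m$. Let $X$ be the Hilbert direct sum of the blocks $\R^{n_m}\times\R$, with components $(\xi^{(m)},\zeta^{(m)})$. On block $m$, let
\[
T=\operatorname{diag}(2^{-m-1},\dots,2^{-m-n_m},t_m),
\]
where $t_m\in(0,2^{-m}]$ is chosen in Step 4. Then $T$ is compact and injective.

Let $K_m$ be the skew-symmetric $n_m\times n_m$ matrix with $(i,j)$ entry $1/(j-i)$ for $i\ne j$. Hilbert's inequality states that $\|K_m\|\le\pi$. Define a continuous polynomial $g:X\times X\to\ell^2$ of degree two by
\[
g(x,\tilde x)^{(m)}=\zeta^{(m)}-\tilde\zeta^{(m)}+\ip{K_m\xi^{(m)}}{\tilde\xi^{(m)}} .
\]
It satisfies $g(x,x)=0$, and hence $\partial_2g(x,x)=-\partial_1g(x,x)$.

Put $S=\lfloor N/2\rfloor-1$ and $y=(\tilde x,w_0,\dots,w_S,o)\in Y=X\times(\ell^2)^{S+1}\times X$. Define
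\[
G(x,y)=\big(x,\ g(x,\tilde x),\ w_0,\dots,w_{S-1},\ Tx\big),\qquad Cy=(w_S,o),\qquad d=0 ,
\]
where the list $w_0,\dots,w_{S-1}$ is empty if $S=0$. Then $y^*(x)=(x,0,\dots,0,Tx)$, $F(x)=(0,Tx)$ and $\xd=0$.

Take $\U=\{\|\tilde x\|\le2\}$ and $\|y\|=\max\{16\|\tilde x\|,\max_i2^{-i}\|w_i\|,\|o\|\}$. For $\|x\|\le2$ we have $\|\partial_2g\|\le1+2\pi\le8$, so $\|\partial_yG\|\le\frac12$. On this set $G$ maps into $\U$, $\partial_xG$ is bounded, and both derivatives are Lipschitz. The assumptions therefore hold.

\medskip\noindent\textbf{Step 2: the outer recursion.} Put $x_{-1}=x_0$ and $g_k=g(x_k,x_{k-1})$. Suppose that $y_k^0=y^*(x_{k-1})$, as is true for $k=0$. During iteration $k$,
\[
\tilde x^t=x_k,\quad o^t=Tx_k\quad(t\ge1),\qquad w_i^t=g_k\,\mathbf 1_{\{t=i+1\}}\quad(0\le t\le N).
\]
Since $S+1\le N-1$, we get $y_k^N=y^*(x_k)$. These formulas therefore hold for every $k$.

Write the adjoint variable as $(\tilde a,a_0,\dots,a_S,\hat a)$. Its sweeps are
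\[
\hat a^t=o^{t-1},\qquad a_S^t=w_S^{t-1},\qquad a_i^t=a_{i+1}^{t-1}\ \ (i<S),\qquad \tilde a^t=\partial_2g(x_k,\tilde x^{t-1})^*a_0^{t-1}.
\]
For $t\ge S+1$, and in particular for $t\in\{N-1,N\}$, this gives $a_0^t=w_S^{t-S-1}=g_k\mathbf 1_{\{t=2S+2\}}$. Now $2S+2$ equals $N$ for even $N$ and $N-1$ for odd $N$. The computed gradient is therefore
\[
T\hat a^N+\partial_1g(x_k,x_k)^*a_0^N+\tilde a^N=T^2x_k+(-1)^N\partial_1g(x_k,x_k)^*g_k .
\]
Evaluating $\partial_xG$ at $y_k^N$ instead of $y_k^{N-1}$ would give the same formula.

The blocks decouple. Drop the index $m$, and put $b=(-1)^N\beta$, $\lambda_i=4^{-m-i}$, $s_i=1-\beta\lambda_i$ and $D=\operatorname{diag}(s_i)$. Each block obeys
\begin{align}\label{eq:block}
\xi_{k+1}=D\xi_k+b\,g_kK\xi_k,\qquad \zeta_{k+1}=(1-\beta t_m^2)\zeta_k-b\,g_k,\qquad g_k=\zeta_k-\zeta_{k-1}+\theta_k,
\end{align}
where $\theta_k=\ip{K\xi_k}{\xi_{k-1}-\xi_k}$ and $g_0=0$.

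\medskip\noindent\textbf{Step 3: one block with $t_m=0$.} Write $n=n_m$, $H=H_n\ge4$ and $\epsilon=H^{-1/2}$. Start from $\xi_0=\epsilon n^{-1/2}(1,\dots,1)$ and $\zeta_0=0$. We prove that, for all $\beta\in(0,\beta_0]$,
\begin{align}\label{eq:drift}
|\zeta_k|\ge\beta/3\qquad\text{whenever}\quad\beta k\ge\Theta_m:=4/\lambda_n .
\end{align}

First consider the Landweber trajectory $\xi_k^\circ=D^k\xi_0$, and define $\theta_k^\circ$ from it in the same way. By skew-symmetry and a geometric sum,
\[
\sum_{k=1}^l\theta_k^\circ=\frac{\epsilon^2}n\sum_{i<j}\frac1{j-i}\cdot\frac{s_j-s_i}{1-s_is_j}\,\big(1-(s_is_j)^l\big).
\]
For $i<j$ we have $\frac{s_j-s_i}{1-s_is_j}\ge\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\ge\frac35$. Also $\sum_{i<j}\frac1{j-i}=n(H-1)$. Hence
\begin{align}\label{eq:area}
\sum_{k=1}^l\theta_k^\circ\ge\frac35\cdot\frac{H-1}H\,(1-e^{-3})\ge0.42\qquad\text{if }\beta\lambda_nl\ge3 .
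\end{align}

We now control the perturbation $\chi_k=\xi_k-\xi_k^\circ$. For a sequence $u$ in $\R^n$, let $[u]_l$ be the Euclidean norm of the vector with entries
\[
|u_{0,i}|+\sum_{k=1}^l|u_{k,i}-u_{k-1,i}|,\qquad i=1,\dots,n .
\]
This is a seminorm, and the $i$th entry bounds $|u_{k,i}|$ for all $k\le l$. The row and column sums of $(|K_{ij}|)$ are at most $2H$, so this matrix has norm at most $2H$. Consequently
\begin{align}\label{eq:bil}
\sum_{k=1}^l\big|\ip{Ku_k}{u_{k-1}'-u_k'}\big|\le2H\,[u]_l\,[u']_l .
\end{align}
Powers of $D$ move each coordinate monotonically toward zero. Thus $[\xi^\circ]_l\le2\epsilon$. For the same reason, the formula $\chi_{k+1}=b\sum_{j\le k}g_jD^{k-j}K\xi_j$ and the triangle inequality give
\[
[\chi]_{l+1}\le2\pi\beta\sum_{k\le l}|g_k|\,\|\xi_k\| .
\]

Suppose that $[\chi]_l\le680\beta\epsilon$, which is true for $l=0$. Then $[\xi]_l\le3\epsilon$, and \eqref{eq:bil} gives $\sum_{k\le l}|\theta_k|\le18$. Since $t_m=0$, \eqref{eq:block} gives $g_k=\theta_k-bg_{k-1}$, so $\sum_{k\le l}|g_k|\le36$. It follows that
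\[
[\chi]_{l+1}\le2\pi\beta\cdot36\cdot3\epsilon\le680\beta\epsilon .
\]
These bounds therefore hold for every $l$. A second use of \eqref{eq:bil} yields
\[
\sum_{k\le l}|\theta_k-\theta_k^\circ|\le2H[\chi]_l\big([\xi]_l+[\xi^\circ]_l\big)\le6800\beta .
\]
With \eqref{eq:area}, we conclude that $\sum_{k\le l}g_k\ge0.42-6836\beta\ge\frac13$ when $\beta\lambda_nl\ge3$. Since $\zeta_{l+1}=-b\sum_{k\le l}g_k$, this proves \eqref{eq:drift}.

\medskip\noindent\textbf{Step 4: assembling the blocks.} The numbers $\Theta_m=4^{m+n_m+1}$ increase to infinity. For fixed $k$, the value $\zeta_k$ in \eqref{eq:block} is a polynomial in $(\beta,t_m)$. Only finitely many $k$ satisfy $\beta k\le\Theta_{2m}$ for some $\beta\in[\beta_0/m,\beta_0]$. By \eqref{eq:drift} and uniform continuity, we can thus fix $t_m\in(0,2^{-m}]$ such that, from the starting point of Step 3,
\begin{align}\label{eq:window}
|\zeta_k^{(m)}|\ge\beta/4\qquad\text{for all }\beta\in[\beta_0/m,\beta_0]\text{ and }\Theta_m\le\beta k\le\Theta_{2m}.
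\end{align}
This completes the definition of the problem, which does not depend on $\beta$.

Given $m_0$, start the blocks $m\ge m_0$ as in Step 3 and all other blocks at zero. Then $\|x_0\|^2\le\sum_{m\ge m_0}4^{-m}$, which is arbitrarily small. Fix $\beta\in(0,\beta_0]$. For large $k$, define $M$ by $\Theta_M\le\beta k<\Theta_{M+1}$, so that $M\to\infty$ with $k$. Once $M/2\ge\max\{m_0,\beta_0/\beta\}$, \eqref{eq:window} applies to every block with $M/2<m\le M$. Therefore
\[
\|x_k\|^2\ge\beta^2M/32\longrightarrow\infty .
\]
Finally, \eqref{eq:block} and skew-symmetry give $\ip{\xi_{k+1}}{\xi_k}=\ip{D\xi_k}{\xi_k}>0$ whenever $\xi_k\neq0$. No iterate equals $\xd=0$, and so $\inf_k\|x_k-\xd\|>0$. \qed

\end{document}
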